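\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, times}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}
\newcommand{\rev}{\mathrm{Revenue}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\loss}{\mathrm{Loss}}
\newcommand{\Rat}{\texttt{Ratchet}}

\title{Learning to Extract the Full Surplus from a Strategic Buyer:\\ Optimal Regret under Polynomial Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts prices for $T$ rounds to a strategic buyer whose values are drawn independently from an unknown distribution on $[0,1]$. Amin, Rostamizadeh and Syed introduced this problem, gave no-regret algorithms for geometric discounting, and asked what happens under polynomial discounting. We answer the question up to logarithmic factors, with no assumption on the distribution. If the buyer gives round $t$ the weight $t^{-\beta}$, the minimax strategic regret is linear for $\beta<1$, is $\tilde\Theta(T^{2-\beta})$ for $1<\beta<2$, and is \emph{polylogarithmic} for $\beta\ge2$. Against a truthful buyer it is $\Omega(T^{2/3})$. Moreover, for every $\beta>1$ the seller can do better than the best fixed price: he can collect the buyer's \emph{entire} expected value, less $\tilde O(T^{2-\beta}+\sqrt T)$, and this is optimal. We also find the optimal rate of full surplus extraction under geometric discounting, and we characterize the discount sequences for which no-regret pricing is possible.
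\end{abstract}

\section{Introduction}

An ad exchange often sells a long stream of impressions to an advertiser who faces no competing bids. The reserve price then acts as a posted price. The seller would like to infer from past purchases how much he can charge. The buyer, who knows this, may turn down good offers in order to look poorer than she is.

Amin, Rostamizadeh and Syed \cite{ars} proposed the standard model of this conflict. The seller commits to a pricing algorithm for $T$ rounds. The buyer knows her own value distribution and maximizes her expected surplus, giving round $t$ a weight $\gamma_t$. The seller's \emph{strategic regret} is his shortfall from the revenue of the best fixed price against a truthful buyer. They proved that it is $\Omega(T_\gamma)$, where $T_\gamma=\sum_{t\le T}\gamma_t$, gave no-regret algorithms for geometric weights, and left polynomial weights as an open problem.

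Polynomial weights are hard for a specific reason. The usual way to make a buyer honest is to postpone the consequences of her decisions until she no longer cares about them. With geometric weights a logarithmic delay is enough. With weights $t^{-\beta}$, the future at round $t$ is worth on the order of $t$ present rounds or more, however large $\beta$ is, and a logarithmic delay changes almost nothing.

We show that the seller can turn this concern for the future to his advantage. A buyer who cares about later rounds will accept a subscription whose price is close to her \emph{mean} value, even in rounds where her realized value is low. She also knows that mean, so the seller can elicit it from her rather than estimate it from samples. Both things can be done with posted prices alone. As a result, a strategic buyer can be exponentially easier to learn from than a truthful one, and can be made to pay nearly everything the goods are worth to her.

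{\bf Summary of results:} Let $\mu$ be the mean value, and let $\sigma$ be the amount by which it exceeds the per-round revenue of the best fixed price. Section \ref{sec:fixed} introduces our search procedure for a fixed value. Section \ref{sec:stoch} gives the main result. For weights $t^{-\beta}$ with $\beta>1$ and any parameter $N\ge1$, an algorithm that knows nothing about the distribution earns at least
\[
\mu T-\frac{\sigma T}{N}-\tilde O\big(N+T^{2-\beta}\big).
\]
Section \ref{sec:lower} shows that both the term $T^{2-\beta}$ and the trade-off between $\sigma T/N$ and $N$ are necessary. Up to logarithmic factors, the minimax rates are as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & $\beta<1$ & $1<\beta\le\frac32$ & $\frac32\le\beta\le2$ & $\beta\ge2$\\[2pt]\hline
against the best fixed price & $T$ & $T^{2-\beta}$ & $T^{2-\beta}$ & $1$\\
against the full surplus $\mu T$ & $T$ & $T^{2-\beta}$ & $\sqrt T$ & $\sqrt T$
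\end{tabular}
\end{center}
The first column shows that $T_\gamma=o(T)$ is not sufficient for no-regret. We prove that, for an arbitrary fixed discount sequence, no-regret is possible if and only if $T\gamma_T=o(T_\gamma)$. This includes the boundary case $\beta=1$. For geometric weights we show that the minimax shortfall from the full surplus is $\tilde\Theta(T_\gamma+T/T_\gamma)$.

\section{Related work}

Kleinberg and Leighton \cite{kl} study truthful buyers. They prove a regret rate of $\Theta(\log\log T)$ for a fixed value, and a lower bound of $\Omega(\sqrt T)$ even for well-behaved distributions. Their $\Omega(T^{2/3})$ worst-case bound is built from independent, identically distributed values, so it applies to the class of all distributions.

For a strategic buyer with a fixed value and geometric weights, the bounds of \cite{ars} were improved by Mohri and Mu\~noz Medina \cite{mm14}, Drutsa \cite{d17}, and Haghtalab et al.\ \cite{hlnw}. Drutsa \cite{d17b} extends his $O(\log\log T)$ bound to geometrically concave weights, and observes that the property he needs fails for $\gamma_t=1/(t(t+1))$. Zuo \cite{zuo} obtains $\Theta(T_\gamma)$ for geometric weights when the seller may offer menus, and leaves upper bounds for general weights aside. For random values and geometric weights, regret $\tilde O(\sqrt T+T_\gamma)$ is known under conditions on the demand curve \cite{hlnw} (see also \cite{mm15}). Vanunts and Drutsa \cite{vd} study unequal discounting when a fixed value is drawn from a known prior. We know of no earlier matching bounds for polynomial weights, even for a fixed value.

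We borrow three ideas from these papers: delaying the use of information \cite{hlnw}, keeping an estimate that never decreases \cite{d17,d17b}, and raising the stakes of an answer by making it bind for many rounds \cite{mm14,zuo}.

It is well known in dynamic mechanism design that a seller who \emph{knows} the distribution can beat the best fixed price, and even approach the full surplus, by charging for future surplus \cite{adh,bmp}. Our subscriptions are a posted-price form of that idea. Deng, Lahaie and Mirrokni \cite{dlm19,dlm20} are the closest to our second benchmark. They learn dynamic auctions with low regret against dynamic benchmarks, in a setting where buyers submit bids. Our seller sees only accept and reject decisions, and we determine the optimal rates. Braverman et al.\ \cite{bmsw} extract the full surplus from a buyer who runs a mean-based learning algorithm. Their method exploits the buyer's mistakes, whereas our buyer responds optimally.

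\section{Preliminaries and Model}

We use the model of \cite{ars}. In round $t=1,\dots,T$ the buyer privately draws a value $v_t$, independently, from a distribution $\CD$ on $[0,1]$ that only she knows. The seller posts a price $p_t\in[0,1]$, and the buyer accepts ($a_t=1$) or rejects ($a_t=0$). The seller's algorithm $\CA$ draws $p_t$ from a distribution determined by the earlier prices and decisions. It may depend on $T$ and is announced in advance. The buyer maximizes
\[
\E\Big[\sum_{t=1}^T\gamma_ta_t(v_t-p_t)\Big],\qquad 1\ge\gamma_1\ge\gamma_2\ge\dots>0 .
\]
All our bounds hold under any measurable rule for choosing among her optimal strategies. Because values are independent and weights are positive, an optimal strategy is almost surely optimal from every history it reaches, and the optimal continuation surplus depends only on past prices and decisions.

Write $\rev=\E[\sum_ta_tp_t]$ and $F(p)=\Pr[v\ge p]$, and let $p^*$ maximize $pF(p)$. Let $\mu=\E[v]$, and call $\sigma=\mu-p^*F(p^*)\ge0$ the \emph{gap} of $\CD$. We use two measures of performance:
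\[
\regret(\CA,\CD,T)=Tp^*F(p^*)-\rev,\qquad \loss(\CA,\CD,T)=T\mu-\rev .
\]
Thus $\loss=\regret+\sigma T$.

The \emph{weight} of a set of rounds is the sum of their $\gamma_t$. A round is \emph{free} if its price is $0$. It is \emph{closed} if its price is $1$ and the algorithm ignores the buyer's decision, so that she can gain nothing from it.

For $\alpha\in(1,2]$, we say the discounting is \emph{polynomial of order at least $\alpha$} if $\gamma_t=\gamma(t)$ for a positive $C^2$ function $\gamma$, and there is $\Lambda\ge1$ such that
\[
\alpha\le-\frac{t\gamma'(t)}{\gamma(t)}\le\Lambda\quad\text{and}\quad t^2|\gamma''(t)|\le\Lambda\gamma(t)\qquad\text{for all }t\ge\Lambda .
\]
Examples are $t^{-\beta}$ with $\beta\ge\alpha$, the generalized hyperbolic weights $(1+ct)^{-\beta}$ with $\beta>\alpha$, and finite mixtures of these. With $\kappa=\alpha/(\alpha-1)$, integration gives, for integers $\Lambda\le s\le t$,
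\begin{equation}\label{eq:poly}
(s/t)^\Lambda\le\gamma_t/\gamma_s\le(s/t)^\alpha,\qquad \sum_{r\ge t}\gamma_r\le\kappa\,\gamma_s\,s^\alpha\,t^{1-\alpha}.
\end{equation}
Our main algorithm is given $\alpha$, but neither $\Lambda$ nor the weights.

\section{Fixed Value Setting}\label{sec:fixed}

Our search procedure keeps a lower estimate $\ell_i$ of the value and raises it in shrinking steps. It treats the time at which an answer is obtained and the time at which it is used as separate choices.

\begin{quote}\underline{\Rat\ search:} Fix error budgets $\eps_0>\dots>\eps_I>0$, and let $\Delta_i=\eps_i-\eps_{i+1}$ and $\ell_0=0$. For $i=0,\dots,I-1$, run a \emph{test} at price $q_i=\min(1,\ell_i+\Delta_i)$ in a predetermined interval of rounds. Set $\ell_{i+1}=\ell_i+\Delta_i$ if the buyer passes it, and $\ell_{i+1}=\ell_i$ if she fails.

\quad Fix \emph{release times} $t_0\le\dots\le t_{I-1}$, with $t_i$ after the end of test $i$, and let $t_I=\infty$. The rounds in $[t_i,t_{i+1})$ that belong to no test are \emph{sale rounds}, with sale price $\min(1,\ell_{i+1})$. All other rounds outside the tests are closed.
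\end{quote}

Later, some rounds inside a test or a block of sale rounds will be free or closed. Which rounds these are, and whether a test is passed, will depend only on the decisions and coin flips within that test or block, and never on the estimates. Let $X_i$ be the weight of the rounds of test $i$ in which $q_i$ can be charged, and let
\[
G_i=\sum_{j>i}X_j+\sum_{t_i\le t\le T}\gamma_t .
\]

\begin{lem}\label{lem:influence}
Fix any value distribution and any history before test $i$. Let $V_{\rm pass}$ and $V_{\rm fail}$ be the buyer's optimal surplus from the rounds after the test under its two outcomes. Then $0\le V_{\rm fail}-V_{\rm pass}\le\Delta_iG_i$.
\end{lem}
\begin{proof}
View a continuation strategy as a map from values, coin flips and earlier decisions to decisions. The same strategies are available after either outcome. Under any one of them, passing raises every later estimate by exactly $\Delta_i$. It therefore raises prices by between $0$ and $\Delta_i$ on a set of rounds of weight at most $G_i$, and changes nothing else. Now maximize over strategies.
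\end{proof}

So the buyer never wants to inflate the estimate, and her gain from depressing it is proportional to the current step. For a fixed value, a test can be a single round, passed by accepting.

\begin{lem}\label{lem:fixed}
Suppose $v_t=v$ for all $t$, each test is a single round, $\eps_0=1$, and $G_i\le(\eps_i/\Delta_i-2)X_i$ for all $i$. Then $v-\eps_i\le\ell_i\le v$ for all $i$.
\end{lem}
\begin{proof}
We use induction and Lemma \ref{lem:influence}, noting that $q_i=\ell_i+\Delta_i$. If the buyer accepts, then $q_i\le v$, and $v-\ell_{i+1}\le\eps_i-\Delta_i=\eps_{i+1}$. If she rejects, then $X_i(v-\ell_i-\Delta_i)\le\Delta_iG_i$, which gives $v-\ell_i\le\eps_i-\Delta_i=\eps_{i+1}$.
\end{proof}

This lemma indicates the rate to expect. If $\eps_i=e^{-i/A}$ with $A$ large, its hypothesis lets $X_i$ decay only slightly faster than $\eps_i$. Answer $i$ can be released once the remaining weight drops below $X_i$. The error in round $t$ is then comparable to the remaining weight, which is about $t^{1-\alpha}$, and these errors sum to about $T^{2-\alpha}$. The next section carries this out for all distributions, including point masses.

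\section{Stochastic Value Setting}\label{sec:stoch}

We now run the search on the mean $\mu$. This requires a way to sell at the price $\mu$, and a test that responds to $\mu$ rather than to the realized values.

\paragraph{Subscriptions} A \emph{subscription at price $p$} consists of consecutive \emph{paid} rounds at price $p$, followed by free rounds. If the buyer rejects in a paid round, all its remaining rounds are closed. Otherwise she \emph{completes} it.

\begin{lem}\label{lem:sub}
Consider a subscription whose first round has weight $g$ and whose free rounds have weight $W$. Suppose the buyer's optimal surplus afterwards is $V+z$ if she completes it and $V$ otherwise. Let $V+Z_t$ be her optimal surplus from paid round $t$ onwards, before seeing $v_t$, if she has not yet rejected.
\begin{enumerate}
\item[(a)] If $p\le\mu$ and $\mu W+z>gp$, she completes the subscription.
\item[(b)] If $p>\mu$, then $Z_t\le\max\big(\gamma_t\mu,\ \mu W+z-(p-\mu)X_{\ge t}\big)$, where $X_{\ge t}$ is the weight of the paid rounds from $t$ onwards.
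\end{enumerate}
\end{lem}
\begin{proof}
We have $Z_t=\E[(\gamma_t(v_t-p)+Z_{t+1})^+]$, with $Z=\mu W+z$ after the last paid round. If $Z_{t+1}>\gamma_tp$, she accepts whatever her value, and $Z_t=Z_{t+1}+\gamma_t(\mu-p)$. Otherwise $Z_t\le\gamma_t\mu$. Both claims follow by backward induction.
\end{proof}

\paragraph{Password tests} To compare $\mu$ with $q$, we ask whether the buyer wants a subscription at price $q$. If she answered with one accept or reject decision, her current value would add noise of constant size to the answer. Precision $\eps$ would then need a subscription of about $1/\eps$ rounds, all wasted when she declines. Instead she answers through the \emph{times} at which she takes some free goods.

\begin{quote}\underline{Password test} with price $q$ and integer parameters $L,k,n$:

\emph{Key.} For $L$ rounds, post independent uniform prices from $\{0,1\}$ and ignore the decisions. These $L$ bits are the key.

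\emph{Signal.} Number the next $m=(4L+1)k$ rounds from $0$. A \emph{window} is an interval of rounds that are free until the buyer accepts once, and closed after that. For $h=0,\dots,L-1$, window $h$ has $2k$ rounds and starts at $2kh$. Let $2kh+d_h$ be the round in which she takes its free good, with $d_h=0$ if she never does. A final \emph{refund window} has $k$ rounds and starts at $4kL-\sum_hd_h$. The other signal rounds are closed. She \emph{passes} if, for each $h$, she takes the good of window $h$ in the half named by bit $h$ of the key.

\emph{Stake.} If she passes, offer a subscription at price $q$ with $n$ paid and $L$ free rounds. If she fails, offer $n$ closed rounds and then $L$ free rounds.
\end{quote}

The seller needs high precision only when the gap $\sigma$ is small. In that case $\CD$ is close to a distribution on the two points $\{0,p^*\}$, so either half of a window offers about the same best value. Waiting still costs the buyer something, because she discounts. The refund window cancels this cost to first order: each round of waiting brings it forward by one round. Finally, the random key keeps her from passing by accident.

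\begin{lem}\label{lem:password}
Let $k\ge2L/\mu$, and let $g$ be the weight of the first signal round. Suppose that on the signal rounds the weights are within $\zeta g$ of a nonnegative, nonincreasing affine function $f$ with $f(0)=g$. Let $b$ be the amount by which passing increases the buyer's optimal surplus from the rounds after the signal, and let
\[
c=g\big(2m\sigma+2(L+1)\zeta+(L+1)^2e^{-L}\big).
\]
If $b<0$, she passes with probability at most $2^{-L}$. If $b>0$, she fails with probability at most $c/b$.
\end{lem}

The proof is in Appendix \ref{app:password}. Windows must have length about $L/\mu$, so the full algorithm first finds $\mu$ up to a constant factor.

\begin{quote}\underline{\Rat\ algorithm:} Choose $\alpha\in(1,2]$ and $N\ge1$. Let $L=\lceil2\log_2T\rceil$, and let $K\ge3$ be the least integer with $\kappa3^\alpha K^{1-\alpha}\le\frac12$.

\emph{Stage 1.} For $r=0,1,\dots$, let $u_r=K^{-r}$ and $\theta_r=2L/u_r$. Offer a subscription at price $u_r$ with paid rounds $[\theta_r,2\theta_r)$ and free rounds $[2\theta_r,3\theta_r)$. Stop at the first one that is completed, and call its price $u$.

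\emph{Stage 2.} Let $A=L^3$, $I=\lceil A\ln T\rceil$, $\tau=L^9/u$, and
\[
\phi_i=e^{i/A},\qquad\psi_i=\phi_i^{1+3/L},\qquad\nu_i=\min(N,\phi_i).
\]
Run the \Rat\ search with $\eps_i=2Ku/\phi_i$. Test $i$ is a password test with parameters $L$, $k=8L/u$ and $n_i=\lceil L^5\nu_i/u\rceil$. Its starting round and release time are
\[
s_i=\big\lceil\tau(\nu_i\psi_i)^{1/\alpha}\big\rceil,\qquad t_i=\big\lceil\tau(L^5\psi_i)^{1/(\alpha-1)}\big\rceil .
\]
Cut the sale rounds up to $T$ into blocks at the tests, the release times and the powers of two. Offer each block as a separate subscription at its sale price, with the last $L$ rounds free (all rounds, if the block is shorter).

\quad Unassigned rounds are closed, as are the rounds of any test or Stage 1 subscription that would end after round $T$.
\end{quote}

The stages and tests do not overlap once $T$ exceeds a constant depending on $\alpha$. For smaller $T$ any prices may be used.

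\begin{thm}\label{thm:main}
Suppose the discounting is polynomial of order at least $\alpha\in(1,2]$. There is a constant $C=C(\alpha,\Lambda)$ such that for every $T\ge2$, every $N\ge1$ and every distribution $\CD$ on $[0,1]$,
\[
\loss(\Rat,\CD,T)\le\frac{\sigma T}{N}+C(\log T)^{14}\Big(N+\sum_{t=1}^Tt^{1-\alpha}\Big).
\]
\end{thm}

The proof is in Appendix \ref{app:main}. We have not tried to reduce the power of the logarithm. Since $\regret=\loss-\sigma T$ and $\sigma\le1$, we obtain the following.

\begin{cor}
Let $\gamma_t=t^{-\beta}$ with $\beta>1$, and run \Rat\ with $\alpha=\min(\beta,2)$. Uniformly over all distributions:
\begin{enumerate}
\item[(a)] with $N=\log_2T$, the regret is at most $\tilde O(T^{2-\alpha})$ and the revenue is at least $(\mu-o(1))T$;
\item[(b)] with $N=\sqrt T$, the revenue is at least $\mu T-\tilde O(T^{2-\alpha}+\sqrt T)$.
\end{enumerate}
In particular, a single algorithm has polylogarithmic regret for every $\beta\ge2$.
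\end{cor}

\paragraph{Other discount sequences} The next two theorems are proved in Appendix \ref{app:other}. In both, the seller knows the weights. The first shows that the full surplus can also be learned in the geometric model.

\begin{thm}\label{thm:geo}
Let $\gamma_t=\gamma^{t-1}$ and $H=1/(1-\gamma)\le T$, so that $H/2\le T_\gamma\le H$. There are absolute constants $c,C>0$ with
\[
c\Big(H+\frac TH\Big)\le\inf_\CA\sup_\CD\loss(\CA,\CD,T)\le C\Big(H\log^2(2H)+\frac TH\Big).
\]
\end{thm}

The second says that learning is possible exactly when the last round matters much less to the buyer than the average round.

\begin{thm}\label{thm:iff}
Fix an infinite, positive, nonincreasing discount sequence. Then $\inf_\CA\sup_\CD\regret(\CA,\CD,T)=o(T)$ if and only if $T\gamma_T/T_\gamma\to0$.
\end{thm}

\section{Lower Bound}\label{sec:lower}

We give two lower bounds. Both hold for every discount sequence, even if the seller knows it. For a sequence $Y=(Y_1,\dots,Y_T)$ define
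\[
\Psi(Y)=\sum_{t=1}^T\frac{Y_t-Y_{t+1}}{\gamma_t}=\sum_{t=1}^T\Big(\frac1{\gamma_t}-\frac1{\gamma_{t-1}}\Big)Y_t,
\]
with the conventions $Y_{T+1}=0$ and $1/\gamma_0=0$. This is a linear function with nonnegative coefficients. Let $U_t=\E[\sum_{s\ge t}\gamma_sa_s(v_s-p_s)]$, which is nonnegative because the buyer can stop buying. Her undiscounted surplus is $\Psi(U)$, so
\begin{equation}\label{eq:loss}
\loss=\E\Big[\sum_t(1-a_t)v_t\Big]+\Psi(U),
\end{equation}
and both terms are nonnegative.

\subsection{Best Fixed Price}

The lower bound of \cite{ars} considers a buyer who imitates another for the whole game. We also let her stop buying partway through. Define
\[
M_\gamma=\frac1{T_\gamma}\sum_{t=1}^T(2t-1)\gamma_t=\frac1{T_\gamma}\sum_{s,t=1}^T\gamma_{\max(s,t)} .
\]
Up to a factor of two, this is the mean of $t$ under the buyer's weights. It is at least $T_\gamma$, since $\gamma_{\max(s,t)}\ge\gamma_s\gamma_t$. For $\gamma_t=t^{-\beta}$ it has order $T$ if $\beta<1$, order $T/\log T$ if $\beta=1$, and order $T^{2-\beta}$ if $1<\beta<2$.

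\begin{thm}\label{thm:duration}
For every algorithm $\CA$, the supremum of $\regret(\CA,\CD,T)$ over point masses $\CD$ is at least $M_\gamma/8$.
\end{thm}
\begin{proof}
Rescale the weights to sum to $1$. For a buyer with fixed value $v$, let $U_t(v)$ be as above and let $x_t(v)=\E[\sum_{s\ge t}\gamma_sa_s]\in[0,1]$. Let $v\in[\frac12,1]$ and $h\in[0,\frac12]$. Buyer $v-h$ can imitate buyer $v$ before round $t$ and then reject everything. Buyer $v$ can imitate buyer $v-h$ throughout. Hence
\[
U_1(v)-U_t(v)-h\big(x_1(v)-x_t(v)\big)\le U_1(v-h)\le U_1(v)-hx_1(v-h),
\]
and so $U_t(v)\ge h\big(x_t(v)-x_1(v)+x_1(v-h)\big)$.

Let a bar denote the average over $v$ uniform in $[\frac12,1]$. The average of $x_1(v)-x_1(v-h)$ is at most $2h$, so $\bar U_t\ge h(\bar x_t-2h)$. Choosing $h=\bar x_t/4$ gives $\bar U_t\ge\bar x_t^2/8$.

Let $z_t$ be the average probability of rejection in round $t$, and let $Z=\sum_tz_t$. Then
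\[
8\Psi(\bar U)\ge\sum_t(1-z_t)(\bar x_t+\bar x_{t+1})=\sum_{s,t}(1-z_s)(1-z_t)\gamma_{\max(s,t)}\ge M_\gamma-2Z,
\]
because $\sum_t\gamma_{\max(s,t)}\le1$ for every $s$. For point masses, regret equals loss. By \eqref{eq:loss}, the average regret is at least $Z/2+(M_\gamma-2Z)/8\ge M_\gamma/8$.
\end{proof}

\subsection{Full Surplus}

The second bound concerns random values. The seller can learn about the mean only as fast as the buyer rejects, and every rejection wastes a good.

\begin{thm}\label{thm:sqrt}
There is an absolute constant $c>0$ such that, for every discount sequence, $T\ge4$, $w\in(0,\frac14]$ and algorithm $\CA$, the supremum of $\loss(\CA,\CD,T)$ over distributions with gap at most $w$ is at least $c\sqrt{wT}/\ln T-1$.
\end{thm}

The proof is in Appendix \ref{app:lower}. Taking $N=\max(1,\sqrt{wT})$ in Theorem \ref{thm:main}, we see that the upper and lower bounds agree at every size of the gap.

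\begin{cor}
Let $\gamma_t=t^{-\beta}$ with $\beta>1$. Uniformly in $w\in[0,1]$, the minimax loss over distributions with gap at most $w$ is $\tilde\Theta(1+T^{2-\beta}+\sqrt{wT})$.
\end{cor}

\section{Conclusion}

We have determined the minimax strategic regret under polynomial discounting up to logarithmic factors, and shown that posted prices can extract nearly the whole surplus with no knowledge of the value distribution. The results use the full strength of the model of \cite{ars}: the seller commits, and the buyer knows her distribution and optimizes exactly. It would be useful to know how much survives when she optimizes only approximately. We also leave open the exact logarithmic factors, including the rate at $\beta=1$, and whether one algorithm can attain the optimal rate for all $\beta\in(1,2)$ at once.

\appendix

\section{Upper Bound on the Loss of \Rat}

\subsection{Proof of Lemma \ref{lem:password}}\label{app:password}

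Let $S$ be the buyer's discounted surplus in the signal rounds, and let $S^*$ be the largest possible value of $\E[S]$. Prices in these rounds do not depend on the key, so neither does $S^*$. We first show that, for each key,
\begin{equation}\label{eq:cheap}
\text{some strategy passes with certainty and has }\E[S]\ge S^*-c .
\end{equation}
The strategy is as follows. In the named half of each window, and in the refund window, take the first good with value at least $p^*$, or the last good if there is none. Reject in all other rounds.

If $\sigma>\mu/2$, then $S^*\le gm\mu\le c$, and \eqref{eq:cheap} holds. So assume $\sigma\le\mu/2$. Then $F(p^*)\ge\mu/2$, and $k$ given rounds contain no value of at least $p^*$ with probability at most $e^{-L}$.

Let $v_j^\circ=p^*\indic{v_j\ge p^*}$, so that $v_j^\circ\le v_j$ and $\E[v_j-v_j^\circ]=\sigma$. For any strategy, let $\Phi=\sum f(j)v_j^\circ$, summed over the at most $L+1$ rounds $j$ in which it takes a free good. Every strategy satisfies
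\[
\E[S]\le\E[\Phi]+(L+1)\zeta g+gm\sigma,
\]
and our strategy satisfies $\E[S]\ge\E[\Phi]-(L+1)\zeta g$.

Let $J\in\{0,\dots,k-1\}$ be the offset of the first value of at least $p^*$ in the refund window, with $J=k-1$ if there is none. Since $f$ is nonnegative, nonincreasing and affine, every strategy satisfies
\[
\Phi\le\Phi^+:=p^*\Big[\sum_hf(2kh+d_h)+f\Big(4kL-\sum_hd_h+J\Big)\Big]=p^*\Big[\sum_hf(2kh)+f(4kL+J)\Big].
\]
The position of the refund window is decided before it starts. So the law of $J$, and hence $\E[\Phi^+]$, is the same for all strategies. Our strategy has $\Phi=\Phi^+$ except with probability at most $(L+1)e^{-L}$, and always $0\le\Phi\le\Phi^+\le(L+1)g$. Combining these inequalities proves \eqref{eq:cheap}.

Given the key, the buyer maximizes $\E[S]+b\pi$, where $\pi$ is her probability of passing. If $b>0$, then \eqref{eq:cheap} gives $S^*+b\pi\ge S^*-c+b$, so $1-\pi\le c/b$.

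If $b<0$, fix a strategy that attains $S^*$ and ignores the key, and let $\pi_0$ be its probability of passing given the key. Then $S^*+b\pi\ge S^*+b\pi_0$, so $\pi\le\pi_0$. Each sequence of decisions passes for at most one key, so the average of $\pi_0$ over keys is at most $2^{-L}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Since $\loss\le\mu T$, we may assume that $\mu>0$ and that $T$ exceeds a constant depending only on $\alpha$ and $\Lambda$. We use this without further comment. Implicit constants also depend only on $\alpha$ and $\Lambda$.

Let $r^*$ be the least $r$ with $u_r\le\mu$. Then $\mu\le Ku_{r^*}$. If $3\theta_{r^*}>T$, then $\loss\le\mu T\le6KL$ and we are done. So assume $3\theta_{r^*}\le T$, which also gives $r^*\le L$.

\begin{lem}\label{lem:scale}
With probability at least $1-L3^{-L}$, Stage 1 ends with $u/4\le\mu\le Ku$.
\end{lem}
\begin{proof}
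Consider subscription $r\le r^*$ and write $\theta=\theta_r$. Its free rounds have weight $W\ge\theta\gamma_{3\theta}$. Whatever its outcome, the rounds in $[3\theta,K\theta)$ are closed, because $L^9/u_r\ge K\theta$. By \eqref{eq:poly}, the rounds from $K\theta$ onwards have weight at most $\kappa3^\alpha K^{1-\alpha}\theta\gamma_{3\theta}\le W/2$. The optimal surplus after the subscription therefore lies in $[0,\mu W/2]$ under both outcomes. So Lemma \ref{lem:sub} applies with $|z|\le\mu W/2$.

If $r=r^*$, then $\mu W+z\ge\frac12\mu\theta3^{-\Lambda}\gamma_\theta>\gamma_\theta u_r$, so the buyer completes the subscription.

Now suppose $u_r\ge4\mu$. Let $t$ be in the first half of the paid rounds. Then $X_{\ge t+1}\ge W/2$, so $\mu W+z-(u_r-\mu)X_{\ge t+1}\le0$, and Lemma \ref{lem:sub}(b) gives $Z_{t+1}\le\gamma_t\mu$. She therefore accepts in round $t$ only if $v_t\ge u_r-\mu\ge3\mu$. By Markov's inequality this has probability at most $1/3$. There are at least $L$ such rounds, so she completes with probability at most $3^{-L}$. A union bound over $r<r^*$ finishes the proof.
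\end{proof}

From now on we condition on a Stage 1 history with $u/4\le\mu\le Ku$. Then $k\ge2L/\mu$ and $\eps_0\ge2\mu$. The definitions also give $I\le L^4$, $\phi_I\ge T$, $m\le40L^2/u$, and for $i<I$,
\begin{equation}\label{eq:basic}
\phi_i\le T,\qquad\nu_i\le\phi_i\le\psi_i\le3\phi_i,\qquad\eps_{i+1}\le A\Delta_i\le\eps_i .
\end{equation}
We take $X_i$ to be the weight of the $n_i$ rounds scheduled as paid rounds of test $i$. Counting tests that end after round $T$ only increases $G_i$, so Lemma \ref{lem:influence} remains valid.

\begin{lem}\label{lem:schedule}
Test $i$ has at most $2L^5\nu_i/u$ rounds, and ends before both $s_{i+1}$ and $t_i$. Each of its rounds has weight $(1+O(L^{-4}))\gamma_{s_i}$. Moreover $X_i+G_i\le(1-2/L)AX_i$.
\end{lem}
\begin{proof}
The length of the test is $2L+m+n_i\le2L^5\nu_i/u$. Since $\alpha\le2$, we have $(\nu_i\psi_i)^{1/\alpha}\ge\nu_i$, and this power grows by a factor of at least $e^{1/(2A)}$ at each step. Hence
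\[
s_{i+1}-s_i\ge\frac{\tau\nu_i}{2A}-1=\frac{L^6\nu_i}{2u}-1,
\]
which exceeds the length. The length is also at most $2s_i/L^4$, so \eqref{eq:poly} gives the claim about weights. Next, $(\nu_i\psi_i)^{1/\alpha}\le\psi_i^{2/\alpha}\le\psi_i^{1/(\alpha-1)}$. So $t_i\ge2s_i$, which is after the end of the test.

It follows that $X_i=(1+O(L^{-4}))\gamma_{s_i}L^5\nu_i/u$. For $j>i$, \eqref{eq:poly} gives
\[
\frac{X_j}{X_i}\le(1+O(L^{-4}))\frac{\nu_j}{\nu_i}\Big(\frac{s_i}{s_j}\Big)^\alpha\le(1+O(L^{-4}))\frac{\psi_i}{\psi_j},
\]
and $\sum_{j>i}\psi_i/\psi_j\le A/(1+3/L)$. Again by \eqref{eq:poly},
\[
\sum_{t\ge t_i}\gamma_t\le\kappa\gamma_{s_i}s_i^\alpha t_i^{1-\alpha}\le2\kappa\gamma_{s_i}\frac{\tau\nu_i}{L^5}=2\kappa\gamma_{s_i}\frac{L^4\nu_i}{u}\le X_i .
\]
Therefore $(X_i+G_i)/X_i\le2+(1+O(L^{-4}))A/(1+3/L)\le(1-2/L)A$.
\end{proof}

Below we consider only tests that end by round $T$, and the estimates they produce. Define
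\[
y_i=\mu-\sigma/N-\ell_i-\eps_i .
\]
We want to keep $y_i\le0$. Call test $i$ \emph{critical} if $y_i\ge-\eps_i/L$.

\begin{lem}\label{lem:test}
Condition on the history before test $i$. If $q_i>\mu$, the buyer passes with probability at most $2^{-L}$. If the test is critical, she fails with probability at most $1/(4L)$.
\end{lem}
\begin{proof}
We apply Lemma \ref{lem:password} with $f$ the tangent line to $\gamma$ at the first signal round. It is decreasing, and it is nonnegative on the signal rounds because $\Lambda m\le s_i$. By Taylor's theorem we may take $\zeta=\Lambda m^2/s_i^2$. Since $s_i^2\ge\tau^2\phi_i$, we get $\zeta=O(L^{-14})/\phi_i$. Also $e^{-L}\le T^{-2}\le1/(T\phi_i)$. Hence
\begin{equation}\label{eq:c}
c\le\gamma_{s_i}\big(80L^2\sigma/u+1/\phi_i\big).
\end{equation}

Let $W$ be the weight of the last $L$ rounds of the test, and let $Z$ be the buyer's optimal surplus within the stake subscription. Her decisions there affect nothing later, so Lemma \ref{lem:sub} applies with $z=0$, and
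\[
b=Z-\mu W-(V_{\rm fail}-V_{\rm pass}).
\]
Suppose $q_i>\mu$. Since $W$ exceeds the weight of any single round of the test, Lemma \ref{lem:sub}(b) gives $Z<\mu W$. Then $b<0$ by Lemma \ref{lem:influence}, which proves the first claim.

Suppose instead that the test is critical. Accepting throughout shows that $Z\ge X_i(\mu-q_i)+\mu W$. By Lemmas \ref{lem:influence} and \ref{lem:schedule} and \eqref{eq:basic},
\begin{align*}
b&\ge X_i(\mu-\ell_i)-\Delta_i(X_i+G_i)\ge X_i\big(\mu-\ell_i-(1-2/L)\eps_i\big)\\
&\ge\frac{\gamma_{s_i}L^5}{2u}\,\nu_i\Big(\frac\sigma N+\frac{\eps_0}{L\phi_i}\Big).
\end{align*}
Now $\nu_i$ equals $N$ or $\phi_i$, and $\eps_0\ge\sigma$. In both cases $b\ge\gamma_{s_i}L^4\sigma/(2u)$. Since $\nu_i\ge1$ and $\eps_0\ge2u$, we also have $b\ge\gamma_{s_i}L^4/\phi_i>0$. With \eqref{eq:c}, these give $c/b\le160/L^2+1/L^4\le1/(4L)$.
\end{proof}

A critical test can still fail. The next lemma shows that later tests make up for such failures.

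\begin{lem}\label{lem:track}
With probability at least $1-I2^{-L}-Ie^{1-L^2/2}$, every estimate satisfies
\[
\mu-\sigma/N-\eps_i\le\min(1,\ell_i)\le\mu .
\]
\end{lem}
\begin{proof}
The upper bound holds unless some test with $q_i>\mu$ is passed, which has probability at most $I2^{-L}$.

For the lower bound it suffices that all $y_i\le0$. A pass leaves $y$ unchanged, and failing test $i$ increases it by $\Delta_i$. Test $0$ is not critical, since $y_0\le-\eps_0/2$. Let $B_r$ indicate that test $r$ is critical and failed. Suppose $y_j>0$, and let $i<j$ be the last noncritical test before $j$. By \eqref{eq:basic},
\begin{equation}\label{eq:excursion}
\sum_{r>i}\Delta_rB_r>\eps_i/L-\Delta_i\ge(L^2-1)\Delta_i .
\end{equation}
Now fix $i$. We have $\Delta_r\le\Delta_i$ for $r>i$, and $\sum_{r>i}\Delta_r\le\eps_{i+1}\le A\Delta_i$. Using $e^x\le1+2x$ on $[0,1]$, Lemma \ref{lem:test} and successive conditioning,
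\[
\E\Big[\exp\Big(\sum_{r>i}\frac{\Delta_r}{\Delta_i}B_r\Big)\Big]\le\exp\Big(\frac{2A}{4L}\Big)=e^{L^2/2}.
\]
So \eqref{eq:excursion} has probability at most $e^{1-L^2/2}$. Take a union bound over $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The exceptional events of Lemmas \ref{lem:scale} and \ref{lem:track} have total probability at most $1/T$, and contribute at most $1$ to the loss. Outside them, every sale price is at most $\mu$. Weights within a sale block differ by a factor of at most $2^\Lambda<L$, so its $L$ free rounds outweigh its first round. By Lemma \ref{lem:sub}(a) with $z=0$, the buyer accepts in every paid sale round.

If $t<t_j$ and $j<I$, then $t^{\alpha-1}\le\tau^{\alpha-1}L^5\psi_j\le3\tau L^5\phi_j$. Hence
\begin{equation}\label{eq:eps}
\eps_j\le6KL^{14}t^{1-\alpha}.
\end{equation}
This also holds for $j=I$ and all $t\le T$, since $\eps_I\le2K/T$. We now add up $\mu-a_tp_t$ over four kinds of rounds.
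\begin{itemize}
\item A round $t<t_0$ contributes at most $\mu\le\eps_0$, which is bounded by \eqref{eq:eps}.
\item A paid sale round $t\in[t_{j-1},t_j)$ contributes at most $\sigma/N+\eps_j$, and \eqref{eq:eps} applies again.
\item The rounds scheduled for tests contribute at most $\mu I\cdot2L^5N/u\le2KL^9N$ in total.
\item There are $O(L^4)$ sale blocks, so their free rounds contribute $O(L^5)$ in total.
\end{itemize}
The sum is at most $\sigma T/N+6KL^{14}\sum_tt^{1-\alpha}+O(L^9N)$.
\end{proof}

\section{Bounds for Other Discount Sequences}\label{app:other}

\subsection{Proof of Theorem \ref{thm:geo}}

\emph{Upper bound.} Let $n=\lfloor H/5\rfloor$. We may assume that $H\ge100$ and $\mu>8/n$, since otherwise $\mu T=O(T/H)$.

A test at price $p$ begins with one free round. If the buyer accepts, she is offered a subscription at price $p$ with $n$ paid and $n$ free rounds. If she rejects, she gets $n$ closed and then $n$ free rounds. In both cases $\lceil H\ln H\rceil$ closed rounds follow. Only her first decision is used later.

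Let $g$ be the weight of the first round. Since $\gamma^{H/2}\ge\frac12$, the two groups of $n$ rounds have weights $X,W\ge gn/2$. Everything after the final closed rounds has weight at most $g$. If $p<\mu-2/n$, accepting gains at least $X(\mu-p)-g>0$, so she accepts. If $p>\mu+8/n$, Lemma \ref{lem:sub}(b) shows that the subscription is worth less than $\mu W-3g$. Accepting gains at most $g$ in the first round and $g$ after the test, so she rejects.

Bisect $[0,1]$ with $\lceil\log_2n\rceil$ such tests, moving up after each acceptance. This takes $O(H\log^2H)$ rounds, and if it does not fit within $T$ rounds the bound is trivial. The final interval $[l,r]$ has $l\le\mu+8/n$, $r\ge\mu-2/n$ and $r-l\le1/n$. So $p=(l-8/n)^+$ lies in $[\mu-11/n,\mu]$. Sell the remaining rounds as separate subscriptions at price $p$, each of length $n$ with three free rounds, and close the fewer than $n$ rounds left over. By Lemma \ref{lem:sub}(a) all are completed. The loss is $O(H\log^2H+T/n)$.

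\emph{Lower bound.} Theorem \ref{thm:duration} gives $T_\gamma/8\ge H/16$. For the other term, let $\CD$ be uniform on $\{\frac12,1\}$, and let $\pi_t=\Pr[a_t=1\mid v_t=\frac12]$. Whenever accepting is optimal with value $\frac12$, it yields nonnegative surplus from that round onwards. With value $1$ it would then yield at least $\gamma_t/2$. Hence $U_t\ge\gamma_t\pi_t/4$. The coefficient of $U_t$ in $\Psi$ is at least $1/(H\gamma_t)$, so \eqref{eq:loss} gives
\[
\loss\ge\sum_t\Big(\frac{1-\pi_t}4+\frac{\pi_t}{4H}\Big)\ge\frac T{4H}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:iff}}

Necessity follows from Theorem \ref{thm:duration}, because $M_\gamma\ge T^2\gamma_T/T_\gamma$.

For sufficiency we use an explore-then-exploit scheme, as in \cite{ars}, but with weighted estimates. Fix $\eta\in(0,\frac12]$ with $1/\eta$ an integer. Let $n=\lceil\eta T\rceil$ and $\Gamma=\sum_{n<t\le T}\gamma_t$. We first choose nonincreasing numbers $0<\omega_t\le\gamma_t$ for $t\le n$, whose sum $\Omega$ satisfies
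\begin{equation}\label{eq:omega}
\omega_1/\Omega\to0\quad\text{and}\quad\Gamma/\Omega\to0\qquad\text{as }T\to\infty .
\end{equation}
If $\sum_t\gamma_t=\infty$, take $\omega_t=\gamma_t$. Then $\Omega\to\infty$, and $\Gamma\le n\gamma_n/\eta=o(\Omega)$ by hypothesis. If $\sum_t\gamma_t<\infty$, then $\Gamma\to0$, and we take $\omega_t=\min(\gamma_t,\sqrt\Gamma)$. In this case $\Omega/\sqrt\Gamma=\sum_{t\le n}\min(\gamma_t/\sqrt\Gamma,1)\to\infty$, which gives \eqref{eq:omega}.

In the first $n$ rounds, cycle through the prices $\eta,2\eta,\dots,1$. Let $\hat F(p)$ be the $\omega$-weighted fraction of acceptances among the rounds with price $p$. Let $\hat p$ maximize $p\hat F(p)$, and post $\hat p-\eta$ in all remaining rounds.

Call a round $t\le n$ a \emph{lie} if the buyer accepts with $v_t\le p_t-\eta$ or rejects with $v_t\ge p_t+\eta$. A lie costs her at least $\eta\gamma_t$ compared with truthful play, and all later rounds are worth at most $\Gamma$. So the expected $\omega$-weight of her lies is at most $\Gamma/\eta$. By monotonicity, each price receives $\omega$-weight at least $\eta\Omega-\omega_1$. Apply Markov's inequality to the lies, and Chebyshev's inequality to the weighted frequencies of the events $v_t\ge p+\eta$ and $v_t>p-\eta$. By \eqref{eq:omega}, with probability $1-o(1)$ uniformly in $\CD$, every grid price satisfies
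\[
F(p+\eta)-\eta\le\hat F(p)\le\Pr[v>p-\eta]+\eta .
\]
On this event each remaining round earns at least $\hat p\hat F(\hat p)-2\eta$ in expectation. If $p^*\ge3\eta$, comparison with a grid price in $[p^*-2\eta,p^*-\eta]$ shows that this is at least $p^*F(p^*)-5\eta$. If $p^*<3\eta$, that bound on the revenue is trivial. The regret is therefore at most $(6\eta+o(1))T$, and $\eta$ can be taken arbitrarily small. \qed

\section{Lower Bound Proofs}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:sqrt}]
Let $\lambda=(4\ln T)/w$. Let $\xi_t$ be independent logistic variables with $\Pr[\xi_t\le y]=1/(1+e^{-\lambda y})$, and let $\bar\xi_t$ be $\xi_t$ clipped to $[-w,w]$. For $\mu\in[\frac12,\frac34]$, the \emph{real} buyer $\mu$ has values $\mu+\bar\xi_t\in[\frac14,1]$. Her mean is $\mu$, and her gap is at most $w$ because $F(\mu-w)=1$.

Let $R$ be the supremum of the loss over these buyers, and let $n=4R+1$. By \eqref{eq:loss}, each of them rejects at most $4R$ times in expectation.

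\emph{Step 1: removing the clipping.} Consider an \emph{auxiliary} buyer with values $\mu+\xi_t$ who responds optimally to $\CA$. This is a dynamic logit model in the sense of Rust \cite{rust}. Let $h_t$ be the public history up to and including $p_t$, and let $V_\mu(h_t,a)$ be her optimal surplus from later rounds after decision $a$. She rejects when $\xi_t$ is below
\[
\vartheta_\mu(h_t)=p_t-\mu-\big(V_\mu(h_t,1)-V_\mu(h_t,0)\big)/\gamma_t .
\]
The real buyer compares $\bar\xi_t$ with the analogous threshold.

We have $\Pr[|\xi_t|>w]\le2T^{-4}$ and $\E|\xi_t-\bar\xi_t|\le2T^{-4}/\lambda$. So the two buyers' continuation values after round $t$ differ by at most $2\gamma_tT^{-3}/\lambda$, and their thresholds by at most $4T^{-3}/\lambda$. The density of $\xi_t$ is at most $\lambda/4$. At a common history, their decisions therefore differ with probability at most $2T^{-4}+T^{-3}\le2T^{-3}$. Hence the laws of the full public history under the two buyers are within $2T^{-2}$ in total variation. In particular, the auxiliary buyer rejects at most $n$ times in expectation.

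\emph{Step 2: few rejections reveal little.} Let $P_\mu$ be the law of the public history under the auxiliary buyer, and let $z_t=1-a_t$. Expectations in this step are under $P_\mu$.

By backward induction, $V_\mu(h_t,a)$ is continuously differentiable in $\mu$. It is also a maximum of affine functions of $\mu$, one for each strategy written in terms of the $\xi_s$. So its derivative is $\sum_{s>t}\gamma_s\E[a_s\mid h_t,a_t=a]$, and
\[
-\frac{\partial\vartheta_\mu(h_t)}{\partial\mu}=\sum_{s\ge t}\frac{\gamma_s}{\gamma_t}\big(\E[z_s\mid h_t,z_t=1]-\E[z_s\mid h_t,z_t=0]\big).
\]
For logistic noise, $\frac{\partial}{\partial\mu}\ln P_\mu(z_t\mid h_t)=\lambda(z_t-\E[z_t\mid h_t])\frac{\partial\vartheta_\mu}{\partial\mu}$. The seller's rule does not depend on $\mu$. So the derivative of the log-likelihood of the whole history is $-\lambda\sum_sQ_s$, where
\[
Q_s=\sum_{t\le s}\frac{\gamma_s}{\gamma_t}\big(\E[z_s\mid h_t,z_t]-\E[z_s\mid h_t]\big).
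\]

Let $Y^s$ be the martingale of conditional expectations of $z_s$ as prices and decisions are revealed one at a time. Then $Q_s$ is a sum of the increments of $Y^s$ with deterministic coefficients in $[0,1]$, the coefficient being $0$ at the price steps. Davis's inequality \cite{davis} states that, for a martingale started at $0$, the expected maximum absolute value and the expected square root of the sum of squared increments agree up to absolute constant factors. Applying it once in each direction gives $\E|Q_s|\le C_0\E[\max Y^s]$ for an absolute constant $C_0$.

Since $0\le Y^s\le1$, Doob's inequality $\Pr[\max Y^s\ge y]\le\E[z_s]/y$ gives $\E[\max Y^s]\le1/T+\E[z_s]\ln T$. Summing over $s$ and integrating over the parameter, we find an absolute constant $C_1\ge1$ with
\[
\mathrm{TV}(P_\mu,P_{\mu'})\le C_1\lambda n\ln T\cdot|\mu-\mu'| .
\]
Let $\Delta=1/(4C_1\lambda n\ln T)\le\frac14$, $\mu_0=\frac12$ and $\mu_1=\frac12+\Delta$. By Step 1, the public histories of the \emph{real} buyers $\mu_0$ and $\mu_1$ are within $\frac14+4T^{-2}\le\frac12$ in total variation.

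\emph{Step 3: the higher buyer keeps a surplus.} From now on both buyers are real. Let $\Gamma_t=\sum_{s=t}^T\gamma_s$. For a public history $h$ of the first $t-1$ rounds, let $\tilde V_t(h)\in[0,\Delta\Gamma_t]$ be the minimum of $\Delta\Gamma_t$ and the optimal continuation surplus of buyer $\mu_1$. She can imitate buyer $\mu_0$, whose own continuation surplus is nonnegative. Hence $\tilde V_t(h)\ge\Delta\,\E_{\mu_0}[\sum_{s\ge t}\gamma_sa_s\mid h]$ almost surely under $\mu_0$. It follows that, for buyer $\mu_1$,
\[
U_t\ge\E_{\mu_1}[\tilde V_t]\ge\E_{\mu_0}[\tilde V_t]-\frac{\Delta\Gamma_t}2\ge\Delta\sum_{s\ge t}\gamma_s\Big(\E_{\mu_0}[a_s]-\frac12\Big).
\]
Applying $\Psi$ and \eqref{eq:loss} gives $R\ge\Delta(T/2-4R)$.

If $n\le T/4$, this yields $n\ge R\ge\Delta T/4$, that is, $n^2\ge wT/(64C_1\ln^2T)$. If $n>T/4$, the same inequality holds trivially. Since $R=(n-1)/4$, the theorem follows.
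\end{proof}

\end{document}
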